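\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rk}{rk}

\title{The Exact Number of Samples for Completing a Generic Low-Rank Matrix under Generic Sparse Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we find the smallest deterministic sampling pattern that determines a generic $d\times N$ matrix of rank $r$, $d\le N$, when up to $s\ge1$ observed entries, at arbitrary unknown positions, carry generic noise. If $r+s+1\le d$, it has exactly $\max\{r(d+N-r)+s+1,\,(r+s+1)N\}$ entries. Otherwise no pattern works. One explicit ordering of the entries, along cyclic diagonals, attains the minimum for all $r$ and $s$ at once. For noise with arbitrary values, we determine the minimum to within one entry when $2sN\ge(2s+1)d$. For generic noise with at most $g$ of the $s$ errors in each column, we determine it exactly when $(g+1)N\ge(s+1)d$. The results concern identifiability and do not provide an efficient decoder.
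\end{abstract}

\section{Introduction}

This letter asks how few entries of a low-rank matrix must be observed when some of the observations are wrong. Algorithms for this problem, called robust matrix completion, are usually analyzed under random sampling and incoherence, see for instance \cite{cgj}. Ashraphijuo, Aggarwal and Wang \cite{aaw}, building on \cite{pbn}, instead considered a generic $d\times N$ matrix of rank $r$ and a fixed sampling pattern. They showed that $s$ generic errors can be corrected if a noiseless condition survives the removal of any $s+1$ entries. As stated, their condition needs $N\ge r(d-r)$ columns. Their guarantee for unique recovery from random samples needs $N\ge(r+1)(d-r)$ and more than $12(r+s+1)$ samples per column.

We determine exactly how far these sample counts can be lowered when the pattern may be chosen. For $s\ge1$ and $r+s+1\le d\le N$, the minimum in the same model is
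\begin{equation}\label{main}
M^*=\max\{r(d+N-r)+s+1,\ (r+s+1)N\}.
\end{equation}
The first term resembles the Singleton bound of coding theory, and the second protects each column. Both are easy lower bounds, and the main result is that there is no other obstruction. In particular, while the first term dominates, each further error costs one further sample in the whole matrix. The optimal patterns are initial segments of one ordering of the entries, which depends on neither $r$ nor $s$.

For noiseless data, the algebraic theory is developed in \cite{sc,ktt,pbn,tsak,nt}. In particular, \cite{tsak} gives families of finitely and uniquely completable patterns with $r(d+N-r)$ entries, which tolerate no deletion. Completion ranks of circulant patterns are studied in \cite{dk}. By \cite{gjjv}, vertex connectivity of order $r^3$ implies unique completability. That condition can absorb deletions, but it needs order $r^3$ samples per column. The closest extremal question that we know is that of the sparsest redundantly rigid graphs, studied in three dimensions in \cite{jpr}. We are not aware of an earlier determination of \eqref{main}.

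Our proof uses the stress certificate of Connelly \cite{con}, which was adapted to matrix completion in \cite{sc,ktt}. The main step is a dimension count for cyclic band matrices. It shows that a stress of maximal rank survives every allowed deletion, even when only one stress is left up to scale.

Section II sets up the model and defines the patterns. Section III proves that they withstand erasures. Section IV deduces \eqref{main} and treats noise with arbitrary values. Section V considers a bound on the noise in each column. Section VI evaluates the formulas, and Section VII lists open questions.

\section{Model and Notations}

Let $1\le r<d\le N$, and put
\[
m=d-r,\qquad D=r(d+N-r)=rN+rm.
\]
Rows and columns are indexed by $\mathbb{Z}_d$ and $\mathbb{Z}_N$. A pattern $\Omega$ is a set of positions. The data is $\X=\bU\bV^T$ with $\bU\in\RR^{d\times r}$ and $\bV\in\RR^{N\times r}$, and we observe $(\X+\W)_\Omega$. The noise $\W$ has an unknown \emph{admissible} support $S\subseteq\Omega$. Until Section V, admissible means $|S|\le s$, where $s\ge1$. A \emph{valid completion} is a matrix of rank at most $r$ that differs from the observations only on an admissible set.

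Data and noise are \emph{generic} if the entries of $\bU$, $\bV$ and $\W_S$ are algebraically independent over $\mathbb{Q}$. This holds almost everywhere.

\begin{definition}
A pattern \emph{corrects generic noise} if, for every admissible support and generic data and noise, $\X$ is the only valid completion. It \emph{admits a decoder} if some function of the observations equals $\X$, for every admissible support and almost every $(\X,\W_S)$.
\end{definition}

The first property implies the second. We prove upper bounds for the first and lower bounds for the second.

The matrices of rank $r$ form a manifold of dimension $D$. Let $\rk\Omega$ be the rank of the differential of $\X\mapsto\X_\Omega$ at a generic point. It equals the transcendence degree of $\mathbb{Q}(\X_\Omega)$, and $\Omega$ is finitely completable exactly when $\rk\Omega=D$ \cite{ktt,tsak}. This requires $|\Omega|\ge D$ and at least $r$ entries in every row and column.

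Orthogonality refers to the bilinear form $y^Tz$. We write $\CC^\Gamma$ for the vectors or matrices supported in $\Gamma$. A \emph{general} point of an irreducible variety is one in a suitable dense Zariski open set. We use the following standard fact. Fix a $b$-dimensional subspace of $\CC^n$. If some $a$-dimensional subspace meets it in dimension exactly $\lambda$, then $n-a-b+\lambda\ge0$, and such subspaces have codimension
\begin{equation}\label{schubert}
\lambda(n-a-b+\lambda)
\end{equation}
in their Grassmannian.

We next define the patterns.

\begin{definition}
The \emph{key} of the position $(i,j)$ is
\[
(jd-iN)\bmod dN\ \in\{0,\dots,dN-1\}.
\]
A \emph{band} with $M$ entries consists of the $M$ positions with the smallest keys, with ties broken arbitrarily.
\end{definition}

For $d=N$, a band consists of consecutive cyclic diagonals and an arbitrary part of the next one.

\begin{lemma}\label{band}
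In a band with $E\ge N$ entries, each column is a cyclic interval of length $\lfloor E/N\rfloor$ or $\lceil E/N\rceil$. Each row has $\lfloor E/d\rfloor$ or $\lceil E/d\rceil$ entries, and is the last row of at least one of these intervals.
\end{lemma}
\begin{proof}
Column $j$ has exactly one key in each range $[xN,(x+1)N)$, $0\le x<d$, namely in row $\lfloor jd/N\rfloor-x$. So the columns are intervals ending at $\lfloor jd/N\rfloor$, and their lengths differ by at most one. These ends cover $\mathbb{Z}_d$ because $d\le N$. Likewise, each row has exactly one key in each range $[xd,(x+1)d)$, $0\le x<N$.
\end{proof}

\section{Sampling Conditions for Completion with Erased Entries}

A \emph{stress} on $\Omega$ is a matrix $\bZ\in\CC^\Omega$ with $\bU^T\bZ=0$ and $\bZ\bV=0$. Its rank is at most $m$. Part (i) of the following lemma is the known stress criterion \cite{con,sc,ktt}, whose short proof we include.

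\begin{lemma}\label{cert}
Let $\X$ be generic, and suppose that $\Omega$ has a stress $\bZ$ of rank $m$.

(i) If every column of $\Omega$ has at least $r$ entries, then $\X$ is the only matrix of rank at most $r$ with the entries $\X_\Omega$.

(ii) If every column has at least $r+1$ entries, then $\rk(\Omega\setminus\{a\})=D$ for all $a\in\Omega$.
\end{lemma}
\begin{proof}
Let $\mathcal{Y}$ be the Zariski closure of the image of $\varphi(\bU,\bV)=(\bU\bV^T)_\Omega$. The stresses are the vectors orthogonal to the image of the differential of $\varphi$. By genericity, this image is the whole tangent space of $\mathcal{Y}$ at $\X_\Omega$. If $\varphi(\bU',\bV')=\X_\Omega$, the differential at $(\bU',\bV')$ maps into the same tangent space, so $\bU'^T\bZ=0$. Hence the columns of $\bU'\bV'^T$ lie in $\ker\bZ^T$, which is the column space of $\bU$. Any $r$ coordinates determine a vector of this space, which proves (i).

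For (ii), part (i) gives $\rk\Omega=D$. If $\bZ_a=0$, apply (i) to $\Omega\setminus\{a\}$. If $\bZ_a\ne0$, the stress expresses the differential of the entry $\X_a$ through those of the other entries, so deleting $a$ keeps the rank.
\end{proof}

We will build stresses from the linear relations among $r+1$ consecutive rows of $\bU$. The next lemma is a form of the duality for periodic difference equations in \cite{most}.

\begin{lemma}\label{dual}
Let $\mathcal{A}$ be the set of complex $d\times d$ matrices of rank $m$ whose $p$-th column has support exactly $\{p-r,\dots,p\}$, for all $p\in\mathbb{Z}_d$. Then $\mathcal{A}$ is irreducible. Both $\bA\mapsto\ker\bA^T$ and $\bA\mapsto\ker\bA$ have dense image in the Grassmannian of $r$-dimensional subspaces of $\CC^d$.
\end{lemma}
\begin{proof}
Let $\mathcal{U}$ be the dense open set of subspaces that project bijectively onto any $r$ out of $r+1$ cyclically consecutive coordinates. For $L\in\mathcal{U}$ and each $p$, the space $L^\perp$ contains a vector with support $\{p-r,\dots,p\}$, unique up to scale. Those with $r\le p<d$ are independent. So these vectors form a matrix $\bA\in\mathcal{A}$ with $\ker\bA^T=L$.

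Conversely, for $\bA\in\mathcal{A}$, the system $\bA^Tz=0$ is a recurrence with nonzero coefficients. A solution that vanishes at $r$ out of $r+1$ consecutive places is zero, so $\ker\bA^T\in\mathcal{U}$. Thus $\mathcal{A}\cong\mathcal{U}\times(\CC^*)^d$. Transposition followed by a cyclic shift of the columns preserves $\mathcal{A}$, which gives the claim for $\ker\bA$.
\end{proof}

Now fix a band $\Omega$ with $M\ge(r+1)N$ entries. Removing the $r$ largest keys from each column leaves a band $\Gamma$ with $E=M-rN$ entries. Let $R_j$ be the interval in column $j$ of $\Gamma$, so that $1\le|R_j|\le m$. Let $\rho_p$ be the number of entries of $\Gamma$ in row $p$, and put
\begin{equation}\label{tau}
\rho=\lfloor E/d\rfloor,\qquad \tau=\min\{E-rm,\ \rho\}.
\end{equation}
Call $\bH\in\CC^\Gamma$ \emph{broken} if some nonzero vector of $\ker\bH^T$ vanishes on some $R_j$.

The following estimate is the core of the letter. It describes a column space by generators of shortest cyclic span, a device from tail-biting trellises \cite{kv} and positroid varieties \cite{kls}.

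\begin{lemma}\label{count}
Let $1\le c\le m$ and $0\le\kappa\le r$. The broken matrices $\bH\in\CC^\Gamma$ with $\dim\ker\bH^T=c+\kappa$ form a set of dimension at most $E-c\kappa-\tau$.
\end{lemma}
\begin{proof}
Put $n=c+\kappa$, and let $F$ be the column space of $\bH$, of dimension $d-n$. Call a cyclic interval \emph{short} if it lies in some $R_j$. Call $p$ a \emph{pivot} if some $f_p\in F$ with $f_p(p)=1$ is supported in a short interval $I_p$ that starts at $p$. Choose $f_p$ so that $I_p$ is shortest, and let $P$ be the set of pivots. There are finitely many possibilities for $P$ and the $I_p$, so we may fix them.

\emph{Step 1: the coefficients.} If $f\in F$ is nonzero and supported in $R_j$, its first nonzero position $p$ is a pivot with $I_p\subseteq R_j$. By repeated subtraction, column $j$ of $\bH$ is a combination of the $f_p$ with $I_p\subseteq R_j$. So the $f_p$ span $F$, and $\bH$ is determined by them and by $\sum_{p\in P}\nu_p$ coefficients, where $\nu_p=|\{j:I_p\subseteq R_j\}|$.

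For each $q\in I_p$ other than its last element, some $R_j$ ends at $q$. By Lemma~\ref{band}, this $R_j$ has length at least $|I_p|-1$, so it contains $p$. It does not contain $q+1$, and so does not contain $I_p$. Therefore
\begin{equation}\label{hook}
\nu_p+|I_p|-1\le\rho_p .
\end{equation}

\emph{Step 2: the generators.} Let $\mathcal{R}\subseteq\CC^P$ be the space of linear relations among the $f_p$. It has dimension $e=|P|-(d-n)$, so it depends on at most $e(d-n)$ parameters. For $q\in\mathbb{Z}_d$, let
\[
C_q=\{p\in P: q\in I_p\setminus\{p\}\}.
\]
The $f_p$ with $p\notin C_q$ have distinct leading positions in the order $q,q+1,\dots,q-1$, so they are independent. Hence $\mathcal{R}$ projects injectively into $\CC^{C_q}$. Given $\mathcal{R}$, the equations $\sum_p\mu_pf_p(q)=0$, $\mu\in\mathcal{R}$, therefore impose $e$ independent affine conditions on the unknowns $f_p(q)$, $p\in C_q$. Different $q$ involve different unknowns. So the families $(f_p)$ have dimension at most
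\[
\sum_{p\in P}(|I_p|-1)-ed+e(d-n).
\]
With \eqref{hook}, the matrices $\bH$ have dimension at most
\begin{equation}\label{dimH}
E-\sum_{p\notin P}\rho_p-en .
\end{equation}

\emph{Step 3: some row is not a pivot.} Since $\bH$ is broken, some nonzero $y\in F^\perp$ vanishes on some $R_j$. Let $p$ be the last position before $R_j$, in cyclic order, with $y(p)\ne0$. A short interval starting at $p$ has length at most $|R_j|+1$, so it meets the support of $y$ only in $p$. If $p$ were a pivot, we would get $y^Tf_p=y(p)\ne0$. Thus $x=d-|P|=n-e$ satisfies $1\le x\le n$.

\emph{Step 4: the count.} Write $x=c_1+\kappa_1$ with $1\le c_1\le c$ and $0\le\kappa_1\le\kappa$. Then
\[
c\kappa-c_1\kappa_1=(c-c_1)\kappa+c_1(\kappa-\kappa_1)\le en .
\]
By \eqref{dimH}, it remains to show $\sum_{p\notin P}\rho_p\ge c_1\kappa_1+\tau$.

If $\min\{c_1,\kappa_1\}\le\rho$, then $c_1\kappa_1\le\rho(x-1)$, and the sum is at least $x\rho\ge c_1\kappa_1+\rho$. Otherwise $m\ge c_1\ge\rho+1$ and $\kappa_1\ge\rho+1$, so
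\begin{align*}
rm-c_1\kappa_1&=(r-\kappa_1)m+\kappa_1(m-c_1)\\
&\ge(\rho+1)(d-x)\ \ge\ \sum_{p\in P}\rho_p .
\end{align*}
The sum over $p\notin P$ is then at least $c_1\kappa_1+E-rm$.
\end{proof}

\begin{theorem}[Stresses of a Band after Erasures]\label{stress}
Let $\X$ be generic, and let $\Omega$ be a band with $M\ge(r+1)N$ entries. If $S\subseteq\Omega$ and
\[
|S|<\tau=\min\{M-D,\ \lfloor(M-rN)/d\rfloor\},
\]
then $\Omega\setminus S$ has a stress of rank $m$.
\end{theorem}
\begin{proof}
Take a general $\bA\in\mathcal{A}$, and let $T=(\ker\bA)^\perp$ be its row space. For $\bH\in\CC^\Gamma$, the product $\bA\bH$ is supported in $\Omega$. The columns of $\bA$ indexed by $R_j$ are in echelon form, so $\bA$ is injective on $\CC^{R_j}$. Define
\[
\cH=\{\bH\in\CC^\Gamma:(\bA\bH)_S=0\}.
\]
This is a product of subspaces $\cH_j\subseteq\CC^{R_j}$ whose codimensions $\epsilon_j$ satisfy $\sum_j\epsilon_j\le|S|$. So $h=\dim\cH\ge E-|S|$. Put $Y(\bH)=T\cap\ker\bH^T$. Then $\bA\bH$ has rank $m-\dim Y(\bH)$. We claim that, for $1\le c\le m$,
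\begin{equation}\label{claim}
\dim\{\bH\in\cH:\dim Y(\bH)=c\}<h-rc .
\end{equation}

\emph{Broken matrices.} Here $\dim\ker\bH^T=c+\kappa$ for some $0\le\kappa\le r$. The set in Lemma~\ref{count} does not depend on $T$. For each $\bH$ in it, the condition $\dim(T\cap\ker\bH^T)=c$ has codimension $c(r-\kappa)$ on $T$, by \eqref{schubert}. By Lemma~\ref{dual}, $T$ is general. Counting pairs $(\bH,T)$ and taking a general fiber, the broken matrices in \eqref{claim} have dimension at most
\[
E-c\kappa-\tau-c(r-\kappa)=E-\tau-rc<h-rc .
\]

\emph{Other matrices.} Now $Y=Y(\bH)$ is a $c$-dimensional subspace of $T$ that projects injectively into every $\CC^{R_j}$. Let $B_j=T\cap\cH_j^\perp$ and $\lambda_j=\dim(Y\cap B_j)$. Then $\lambda_j\le\epsilon_j$, because $Y\cap B_j$ embeds in the annihilator of $\cH_j$ in $\CC^{R_j}$. Fix the numbers $\lambda_j$. Given $Y$, the matrices in $\cH$ annihilated by $Y$ form a space of dimension $h-cN+\sum_j\lambda_j$. The subspaces $Y$ range over a set of some codimension $\gamma\ge0$ in a Grassmannian of dimension $c(m-c)$. The matrices $\bH$ thus have dimension at most
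\begin{equation}\label{unbroken}
h-rc-c(N-d+c)+\sum_j\lambda_j-\gamma .
\end{equation}
If all $\lambda_j$ are zero, this is less than $h-rc$.

Otherwise, fix $k$ with $\lambda_k\ge1$. Since $\bA$ is injective on $\cH_k$, the space $B_k$ has codimension $|R_k|-\epsilon_k$ in $T$. So \eqref{schubert} gives $\gamma\ge|R_k|-\epsilon_k-c+\lambda_k$. Also $\sum_j\lambda_j\le\lambda_k+|S|-\epsilon_k$. Hence \eqref{unbroken} is at most
\[
h-rc+|S|-\big(c(N-d+c-1)+|R_k|\big).
\]
The bracket is at least $N-d+\lfloor E/N\rfloor$. This is at least $\rho$, because $E/d-E/N=(N-d)E/(dN)\le N-d$. As $\rho>|S|$, the claim \eqref{claim} follows.

\emph{Choosing $\bV$.} If $\bA\bH$ has rank $m-c$, the equation $\bA\bH\bV=0$ imposes $r(m-c)$ independent conditions on $\bV\in\CC^{N\times r}$. By \eqref{claim}, the solutions $(\bH,\bV)$ with $c\ge1$ have dimension less than $h-rm+rN$. For general $\bV$, the solutions $\bH\in\cH$ with $c\ge1$ therefore have dimension less than $h-rm$. But all solutions form a linear space of dimension at least $h-rm$, since $\bA$ has rank $m$. So some solution has $c=0$. Then $\bA\bH$ is a stress of rank $m$ on $\Omega\setminus S$ whenever the columns of $\bU$ span $\ker\bA^T$.

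By Lemma~\ref{dual}, the pairs $(\bU,\bV)$ that have such a stress are Zariski dense. They form a constructible set defined over $\mathbb{Q}$, which therefore contains every generic pair.
\end{proof}

As a first consequence, we find the exact cost of keeping finite completability under every removal of a given number of entries, the property behind \cite[Theorem 1]{aaw}.

\begin{theorem}[Optimal Patterns for Finite Completion]\label{finite}
Let $1\le t\le d-r$. The smallest pattern that stays finitely completable after the deletion of any set of at most $t$ entries has size $\max\{D+t,(r+t)N\}$. Every band of this size has the property.
\end{theorem}
\begin{proof}
At least $D$ entries, and at least $r$ in each column, must remain. This gives the lower bound, which is at most $dN$ because $dN-D=m(N-r)\ge t$. A band of this size has $\tau\ge t$, since $N\ge d$. After $t-1$ deletions, it has a stress of rank $m$ by Theorem~\ref{stress}, and at least $r+1$ entries per column. Lemma~\ref{cert}(ii) allows one more deletion.
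\end{proof}

\section{Sampling Conditions for Completion with Noisy Entries}

We now pass from erasures to errors at unknown positions. The first lemma follows the idea of \cite[Theorem 2]{aaw} that one spare observation exposes a generic error.

\begin{lemma}\label{decode}
Let the data and noise be generic, with any noise support $S$. Suppose that $\Omega'$ has a stress of rank $m$ and at least $r+1$ entries in each column. If $\X'$ has rank at most $r$ and agrees with $\X+\W$ on $\Omega'$, then $\X'=\X$.
\end{lemma}
\begin{proof}
Let $b=|S\cap\Omega'|$. If $b=0$, use Lemma~\ref{cert}(i). If $b\ge1$, Lemma~\ref{cert}(ii) gives $\rk(\Omega'\setminus S)\ge D-(b-1)$. The $b$ noisy entries are algebraically independent over $\mathbb{Q}(\bU,\bV)$. So $\X'$ has $D+1$ algebraically independent entries. This is impossible on a $D$-dimensional variety defined over $\mathbb{Q}$.
\end{proof}

The second lemma limits every decoder. It holds for any notion of admissibility under which sets of size at most one are admissible.

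\begin{lemma}\label{converse}
If $\Omega$ admits a decoder and every proper subset of $C\subseteq\Omega$ is admissible, then $\rk(\Omega\setminus C)=D$.
\end{lemma}
\begin{proof}
Otherwise, shrink $C$ until it is minimal with $\rk(\Omega\setminus C)<D$. We work near a generic real matrix of rank $r$, where all coordinate projections have constant rank.

If $|C|\le1$, then $C$ is admissible. By the constant rank theorem, a small translation along the fibers of $\X\mapsto\X_{\Omega\setminus C}$ gives a local diffeomorphism $\psi$ without fixed points. The map
\[
(\X,\W_C)\mapsto\big(\psi(\X),(\W+\X-\psi(\X))_C\big)
\]
preserves null sets and the observations, but changes the data. So no decoder is correct almost everywhere.

If $|C|\ge2$, take distinct $a,b\in C$. By minimality, $\rk(\Omega\setminus C)=D-1$, and adding either $a$ or $b$ restores rank $D$. Choose $B\subseteq\Omega\setminus C$ with $|B|=\rk B=D-1$. Locally, $\X_B$ determines $\X_{\Omega\setminus C}$, and both $(\X_B,\X_a)$ and $(\X_B,\X_b)$ are coordinate systems. For $(x,y)$ in a small open subset of $\RR^B\times\RR^C$, let $\X^a$ and $\X^b$ have coordinates $(x,y_a)$ and $(x,y_b)$ in these two systems. They agree on $\Omega\setminus C$.

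Consider the observation with these common values off $C$ and the values $y$ on $C$. It arises from $\X^a$ with noise on $C\setminus\{a\}$, and from $\X^b$ with noise on $C\setminus\{b\}$. In both cases, $(x,y)$ is a system of local coordinates for data and noise. So a decoder forces $\X^a=\X^b$ for almost every $(x,y)$. This requires $y_b=\X^a_b$, which holds only on a null set.
\end{proof}

\begin{theorem}[Optimal Patterns for Unique Completion]\label{unique}
Let $s\ge1$, and let $M^*$ be as in \eqref{main}.

(i) Every pattern that admits a decoder has at least $M^*$ entries. In particular, none exists if $r+s+1>d$.

(ii) If $r+s+1\le d$, then $M^*\le dN$, and every band with at least $M^*$ entries corrects generic noise.
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{converse}, the pattern stays finitely completable after up to $s+1$ deletions. So it has at least $D+s+1$ entries, and at least $r+s+1$ in each column.

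(ii) We have $M^*\le dN$ as in Theorem~\ref{finite}. The band has $\tau\ge s+1$ and at least $r+s+1$ entries per column. Let $\X'$ be a valid completion that differs from the observations on $S'$. By Theorem~\ref{stress}, Lemma~\ref{decode} applies to $\Omega\setminus S'$, so $\X'=\X$.
\end{proof}

\begin{remark}
Valid completions of rank below $r$ are also excluded. So the decoder need not know $r$: it can return the matrix of least rank that differs from the observations in at most $s$ places.
\end{remark}

The noise values may instead be chosen with knowledge of the data. We say that $\Omega$ \emph{corrects arbitrary noise} if, for generic $\X$ and every $\W$ with at most $s$ nonzero entries, $\X$ is the only valid completion. The usual coding argument reduces this to $2s$ erasures.

\begin{theorem}[Unique Completion for Arbitrary Noise]\label{arbitrary}
A pattern that corrects arbitrary noise has at least $\max\{D+2s,(r+2s)N\}$ entries. Every band with at least
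\[
\max\{D+2s+1,\ (r+2s)N,\ rN+(2s+1)d\}
\]
entries corrects arbitrary noise. The two bounds differ by at most one if $2sN\ge(2s+1)d$.
\end{theorem}
\begin{proof}
Below the first bound, $\rk(\Omega\setminus C)<D$ for some $C$ with $|C|\le2s$. So a real matrix $\X'\ne\X$ of rank $r$ agrees with $\X$ on $\Omega\setminus C$. Split $C$ into sets $S,S'$ of size at most $s$. For the noise $(\X'-\X)_S$, the completion $\X'$ is valid.

Conversely, a valid completion agrees with $\X$ on all but at most $2s$ entries of $\Omega$. The band has $\tau\ge2s+1$ and at least $r+2s$ entries per column. So Theorem~\ref{stress} and Lemma~\ref{cert}(i) apply. If $2sN\ge(2s+1)d$, the third term is at most the second.
\end{proof}

In the last case, a band of the required size exists whenever $r+2s\le d$, since then $dN-D\ge4s^2\ge2s+1$.

\section{Sampling Conditions for Completion with Few Noisy Entries in each Column}

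We now add the column-wise restriction of \cite[Section IV]{aaw}. In this section, a set is admissible if it has at most $s$ entries in total and at most $g$ in each column.

\begin{theorem}[Unique Completion for Column-wise Sparse Noise]\label{column}
Let $1\le g\le s<gN$. A pattern that admits a decoder has at least
\[
\max\{D+s+1,\ (r+g+1)N,\ (r+s+1)d\}
\]
entries. Every band with at least
\[
\max\{D+s+1,\ (r+g+1)N,\ rN+(s+1)d\}
\]
entries corrects generic noise. If $(s+1)d\le(g+1)N$, both bounds equal $\max\{D+s+1,(r+g+1)N\}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{converse} to at most $g+1$ entries of a column, and to at most $s+1$ entries of a row. This shows that each column has at least $r+g+1$ entries and each row at least $r+s+1$. Since $s+1\le gN$, we can then choose $s+1$ entries with at most $g$ per column. The same lemma gives $|\Omega|\ge D+s+1$.

The band has $\tau\ge s+1$, and deleting an admissible set leaves at least $r+1$ entries per column. So Theorem~\ref{stress} and Lemma~\ref{decode} apply as before. If $(s+1)d\le(g+1)N$, both third terms are at most $(r+g+1)N$.
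\end{proof}

Since $d\ge2$, the condition $(s+1)d\le(g+1)N$ already implies $s<gN$.

\begin{remark}
Some restriction beyond $g$ errors per column is unavoidable. Even for $g=1$, the noise can cover all observed entries of one row, and then no pattern determines that row. Thus the recovery statements of \cite[Theorems 5 and 6]{aaw} cannot hold for every placement of the noise.
\end{remark}

\section{Numerical Results}

We evaluate \eqref{main} in two examples. A $1000\times1000$ matrix of rank $50$ has $D=97500$ degrees of freedom, and the optimal sizes are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$s$ & 1 & 10 & 46 & 47 & 100\\ \hline
$M^*$ & 97502 & 97511 & 97547 & 98000 & 151000
\end{tabular}
\end{center}
So $47$ samples beyond $D$ correct $46$ generic errors at any positions. The conditions of \cite{aaw} do not apply to this shape.

For the size $600\times60000$ used in \cite{aaw}, take $r=50$ and $s=10$. The random sampling bound \cite[Theorem 3]{aaw} asks for more than $732$ samples per column, which exceeds the column length. A band needs $61$, which is optimal. The same $61$ suffice for every $N\ge2501$.

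\section{Conclusions}

For a generic low-rank matrix with at most $s\ge1$ generic errors, two counting bounds together give the exact minimum number of samples, and cyclic bands attain it whenever any pattern works. For arbitrary noise values and for column-wise noise, the gaps left by Theorems~\ref{arbitrary} and~\ref{column} remain open. We have not addressed conditioning, and we do not know whether these patterns can be decoded in time polynomial in $d$, $N$, $r$ and $s$.

\begin{thebibliography}{99}
\bibitem{cgj} Y. Cherapanamjeri, K. Gupta, and P. Jain, ``Nearly optimal robust matrix completion,'' in \emph{Proc. ICML}, 2017.
\bibitem{aaw} M. Ashraphijuo, V. Aggarwal, and X. Wang, ``On deterministic sampling patterns for robust low-rank matrix completion,'' arXiv:1712.01628, 2017.
\bibitem{pbn} D. L. Pimentel-Alarc\'on, N. Boston, and R. D. Nowak, ``A characterization of deterministic sampling patterns for low-rank matrix completion,'' arXiv:1503.02596, 2015.
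\bibitem{sc} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 31, no. 4, pp. 1621--1641, 2010.
\bibitem{ktt} F. J. Kir\'aly, L. Theran, and R. Tomioka, ``The algebraic combinatorial approach for low-rank matrix completion,'' \emph{J. Mach. Learn. Res.}, vol. 16, 2015.
\bibitem{tsak} M. C. Tsakiris, ``Results on the algebraic matroid of the determinantal variety,'' arXiv:2002.05082, 2020.
\bibitem{nt} L. Nicklasson and M. C. Tsakiris, ``The determinantal matroid,'' arXiv:2502.18222, 2025.
\bibitem{dk} M. Dressler and R. Krone, ``Multiple typical ranks in matrix completion,'' arXiv:2010.09777, 2020.
\bibitem{gjjv} D. Garamv\"olgyi, B. Jackson, T. Jord\'an, and S. Vill\'anyi, ``Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs,'' arXiv:2511.00298, 2025.
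\bibitem{jpr} T. Jord\'an, C. Poston, and R. Roach, ``Extremal families of redundantly rigid graphs in three dimensions,'' \emph{Discrete Appl. Math.}, vol. 322, 2022.
\bibitem{con} R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, 2005.
\bibitem{most} S. Morier-Genoud, V. Ovsienko, R. E. Schwartz, and S. Tabachnikov, ``Linear difference equations, frieze patterns, and the combinatorial Gale transform,'' \emph{Forum Math. Sigma}, vol. 2, 2014.
\bibitem{kv} R. Koetter and A. Vardy, ``The structure of tail-biting trellises: minimality and basic principles,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{kls} A. Knutson, T. Lam, and D. E. Speyer, ``Positroid varieties: juggling and geometry,'' \emph{Compos. Math.}, vol. 149, 2013.
\end{thebibliography}

\end{document}
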